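# Dense error correction for every measurement matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Tran showed that a sparse vector with random signs can be recovered from rows of an incoherent orthogonal matrix despite dense gross errors. We show that dense errors can be corrected in polynomial time with no structural assumption on the matrix. Let $y=Ax^\star+e^\star$, where $A$ is any $m\times n$ matrix and $x^\star$ has an arbitrary support of size $k$. We assume that each nonzero coefficient has a density bounded by a constant times a Gaussian density. The errors are independent, symmetric and unimodal, with arbitrary unknown scales, and each vanishes with probability at least $n^{-o(1)}$. If $m$ and the signal magnitudes are polynomial in $n$, then with probability $1-o(1)$ our decoder finds all but $kn^{o(1)}$ entries of $Ax^\star$ to any inverse polynomial accuracy. This count is optimal up to the factor $n^{o(1)}$. When the coefficient scales are also at least inverse polynomial, we obtain exact recovery of $x^\star$ from $kn^{o(1)}$ measurements for two classes: matrices whose tall submatrices are polynomially conditioned, and subsampled orthogonal matrices of bounded coherence.

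**Index terms.** Compressed sensing, dense error correction, coherent dictionaries, smoothed analysis.

## I. Introduction

In dense error correction one observes
$$y=Ax^\star+e^\star,\qquad A\in\mathbb R^{m\times n},$$
where $x^\star$ is $k$-sparse and most entries of $e^\star$ may be large. Wright and Ma [2] proved that recovery is possible for a Gaussian model of $A$. Nguyen and Tran [1] treated random rows of an orthogonal matrix with coherence $\mu$. Their signal has an arbitrary support and random signs, and they need $m\ge C\mu^2k\log^2n$ measurements.

The applications behind these results involve face images, learned dictionaries and sensor responses. Such matrices are seldom orthogonal or incoherent. It is therefore natural to ask which properties of $A$ efficient dense error correction requires. We prove that it requires none, provided the coefficients have a small amount of continuous randomness and the errors are symmetric and unimodal.

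Two difficulties interact. Columns may be almost linearly dependent, so the decoder must cancel large components to see small ones. What remains of a column after this cancellation may be concentrated on a few rows, where it looks exactly like a gross error. These remainders can be very large, and they can pull a convex estimator away from the truth on many other rows. Our decoder separates the two effects one scale at a time.

### A. Motivational applications

- *Coherent dictionaries.* Theorem 1 applies to any dictionary, including one with repeated or nearly repeated atoms. The signal $Ax^\star$ is restored even if $x^\star$ is not identifiable.
- *Unreliable sensors.* Every sensor may have its own unknown error law, with no moment assumption. The fraction of working sensors may tend to zero.
- *Prescribed signs.* The authors of [1] ask whether random signs can be dispensed with. Theorem 2 allows every sign pattern, provided the amplitudes are slightly perturbed.

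### B. Notations and organization of the paper

The columns of $A$ are $a_j$. Subscripts by sets select rows, and $v1_D$ is $v$ with its entries outside $D$ set to zero. Unmarked norms are Euclidean or spectral. The letters $C,c$ denote positive constants. Running times are counted in real arithmetic, with Gaussian sampling, eigendecompositions and convex programs of polynomial size as standard subroutines.

Section II states the results. Section III describes the decoder and the key lemmas, which are proved in Section IV. Section V proves the theorems, Section VI compares them with an oracle, and Section VII concludes.

## II. Main results

### A. Sparse model

**(X)** The vector $x^\star$ is supported on a fixed set $T$ with $|T|\le k$. For each $j\in T$ there is $c_j>0$ such that the conditional density of $x^\star_j$, given the other coordinates, is at most $\Delta$ times the $\mathcal N(0,c_j^2)$ density.

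**(E)** The errors $e_i^\star$ are independent of each other and of $x^\star$. Each is symmetric and unimodal: apart from a possible atom at zero, it has an even density that is nonincreasing on $(0,\infty)$. Moreover, $\mathbb P(|e_i^\star|\le\varepsilon)\ge\alpha$.

Independent centered Gaussian coefficients have $\Delta=1$. Multiplying the entries of any fixed sparse vector by independent factors uniform on $[1-\eta,1+\eta]$, with $\eta\le1$, gives $\Delta=5/\eta$. Condition (E) holds if each row is clean with probability $\alpha$ and otherwise receives a centered Gaussian, Cauchy or uniform error of any scale. The decoder knows neither the $c_j$ nor the error laws.

### B. Stable correction for an arbitrary matrix

Let $M\ge\max\{\varepsilon,\max_{j\in T}c_j\|a_j\|\}$. For a large numerical constant $C_0$, put
$$\ell=\log\frac{8mnM}{\varepsilon},\qquad K=\exp\Big(C_0\,\ell^{2/3}\log^{1/3}\frac{2\ell}{\alpha}\Big),\qquad R=k\Delta K^{270}.$$

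**Theorem 1.** *Let $A$ be any real matrix, and assume (X) and (E). There is a randomized decoder which, given $A,y,k,\Delta,\alpha,M,\varepsilon$, runs in time polynomial in $m,n,\ell$ and returns $\widehat y$ such that*
$$\#\{i:\ |\widehat y_i-(Ax^\star)_i|>\varepsilon\}\le R$$
*with probability at least $1-1/K$ over the signal, the errors and the decoder.*

If $m$ and $M/\varepsilon$ are at most $n^{O(1)}$ and $\alpha\ge n^{-o(1)}$, then $R=k\Delta n^{o(1)}$. The accuracy $\varepsilon$ equals the noise level allowed on the reliable rows.

### C. Exact recovery

**Theorem 2.** *Assume (X) and (E), with $\mathbb P(e_i^\star=0)\ge\alpha\ge n^{-o(1)}$. Let $m,\kappa\le n^{O(1)}$, where $\kappa$ is known, $\|a_j\|\le\kappa$ and $1/\kappa\le c_j\le\kappa$. There is $R=k\Delta n^{o(1)}$ such that, if $m\ge CR$, a polynomial-time decoder returns $x^\star$ exactly with probability $1-o(1)$ in each of the following cases.*

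*(a) Every submatrix of $A$ with $\lceil m/8\rceil$ rows and at most $R$ columns has least singular value at least $1/\kappa$.*

*(b) The rows of $\sqrt{m/n}\,A$ are drawn uniformly with replacement, independently of $x^\star$ and $e^\star$, from an $n\times n$ orthogonal matrix whose squared entries are at most $\mu/n$. Here $\mu$ is fixed, and constants may depend on it.*

Condition (a) allows pairs of columns with correlation $1-n^{-100}$. Every matrix with polynomially bounded entries satisfies it, with probability $1-o(1)$, after an inverse polynomial Gaussian perturbation (Section V-C).

In case (b), any sparse vector with polynomial dynamic range is recovered from $(k/\eta)n^{o(1)}$ measurements once its amplitudes are perturbed by a relative amount $\eta$.

### D. Contribution and connections to previous works

The guarantees in [1], [2] and Li [3] use randomness or incoherence of the matrix. Chen and De [4] allow arbitrary signs in Fourier systems, with $\widetilde O(k^2)$ samples and a corruption rate below one half. D'Orsi et al. [5] allow general symmetric errors and polynomially small $\alpha$, but assume a restricted eigenvalue condition and a spreadness condition. Diakonikolas, Park and Tzamos [9] handle very general row distributions, with a sample size polynomial in the ambient dimension.

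For ill-conditioned sparse regression, Kelner et al. [7] assume that few eigenvalues are outliers. Chandrasekaran, Meka and Stavropoulos [6] allow any matrix. They assume a random support and subgaussian noise, and their sample size grows as $k^4$. With no randomness at all, finding sparse approximate solutions is hard [8]. We know of no earlier near-linear guarantee for dense gross errors that holds for every matrix and every support.

Our model follows smoothed analysis [10]. Column reweighting is in the spirit of Clarkson [11], and the use of noise to control adaptive choices comes from adaptive data analysis [12]. Row pruning follows Dunagan and Vempala [13], and Step 1 below uses the Prod update of [14]. Treating a small subspace without penalty also appears in [6], [7].

Our results do not subsume [1] in its own setting. Errors with fixed nonzero magnitudes are not unimodal, and our overhead exceeds any power of $\log n$.

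## III. Structure of our proof

### A. Parameters

We assume $R<m$, since otherwise Theorem 1 is trivial. Then $K\le m$ and $\log(2\ell/\alpha)\le\ell$. Let $\varrho=1/16$, or $1/(16\mu)$ in Theorem 2(b). Define
$$L=\exp\big(\ell^{1/3}\log^{2/3}(2\ell/\alpha)\big),\quad N=\Big\lceil\frac{\log(2M/\varepsilon)}{\log L}\Big\rceil+1,\quad \tau_t=\varepsilon L^{N-t},$$
$$\nu=\frac{\varrho}{2N},\quad \theta=C_1\sqrt\ell,\quad p=c_1\nu\alpha,\quad q=\lceil\theta^2/p\rceil,\quad \Theta=C_2\theta/\alpha,$$
where $c_1$ is small and $C_1,C_2$ are large.

The letter $Q$ denotes a bound of the form $(2\ell/\alpha)^C$ that may change from line to line. Put $\bar N=(\log n+N)/\log K$. We choose $C_0$ last, so that
$$Q^NL^{\bar N+4}\le K\tag{1}$$
for each of the finitely many bounds $Q$ used below. Finally, set
$$\Lambda=k\Delta K^3,\quad \Lambda_1=\Lambda K^3,\quad G=K^{26},\quad \delta=G^{-4},\quad \lambda=m^{-2},$$
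$$E=\Lambda K^{48},\quad r_1=\lceil EK^2\rceil,\quad r=Nr_1\le\Lambda K^{51}.$$

A conclusion holds *with high probability* if the probability that its hypotheses hold and it fails is $O(K^{-2})$. This covers polynomially many events of probability $e^{-c\theta^2}$.

We use three scalar functions:

- $\varphi(t)=t/(1+t^2)$.
- $\psi$ is odd, with $\psi'=1$ on $[0,1]$, $\psi'(t)=(3-t)/2$ on $[1,3]$, and $\psi=2$ on $[3,\infty)$.
- $\chi(t)$ equals $1$ for $|t|\le6$, equals $\cos^2(|t|-6)$ for $6\le|t|\le6+\pi/2$, and is zero otherwise.

**Lemma 1 (pruning).** *Let $Y$ have at most $r$ columns and rows $Y_i$, with $Y^\top Y\preceq I$. For any $\delta,\lambda\in(0,1)$, one can delete at most $2r\delta^{-2}\log(2/\lambda^2)$ rows so that the remaining set $S$ satisfies*
$$Y_i(Y_S^\top Y_S+\lambda^2I)^{-1}Y_i^\top\le\delta^2/2\qquad(i\in S).$$
*Let $X$ consist of the left singular vectors of $Y_S$ with singular value at least $\lambda$. Then its rows have norm at most $\delta$, and $\|(I-XX^\top)Y_S\|\le\lambda$.*

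### B. The decoder

A *run* has $N$ rounds. It keeps a private data vector $\bar y$ and publishes noisy functions of it. The *transcript* consists of the published values and the sampling choices. Every decision depends only on the transcript.

At the start of round $t$, the state consists of:

- a set $U$ of active rows and the vector $\bar y\in\mathbb R^U$;
- for each column, a weight $w_j$ and vectors $f_j,s_j\in\mathbb R^U$, where the *spike* $s_j$ is supported on a set $S_j$ of at most $(t-1)q$ rows;
- a subspace $W\subset\mathbb R^U$ of dimension at most $(t-1)r_1$, and a set $\mathcal B$ of at most $m$ unit vectors.

Initially all rows are active, $\bar y=y/\tau_1$, $f_j=a_j/\tau_1$ and $w_j=1$. The other objects are zero or empty.

Vectors are restricted without comment when rows leave $U$. The norm $\|f_j\|$ always refers to the start of the round. The set $\mathcal A$ of *atoms* consists of the normalized nonzero $f_j$, the vectors in $\mathcal B$, the coordinate vectors, and their negatives.

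**Step 1: coarse centering.** If $\nu|U|<1$, discard $U$ and stop. Otherwise give each atom mass one, and do the following for $l=1,\dots,n_0=\lfloor\nu|U|\rfloor$.

1. Let $v_l$ be $2\Lambda$ times the mass-weighted average of the atoms.
2. Read a uniformly chosen active row $i$ not yet read, and put $\zeta_i=(\bar y-v_l)_i/G$.
3. Publish a random sign $o_l$ with mean $\varphi(\zeta_i)/K$.
4. Multiply the mass of each atom $u$ by $1+o_lu_i/2$.

Choose $v$ uniformly among the $v_l$, and remove the rows read from $U$. If $t=N$, output $y-\varepsilon(\bar y-v)$ on $U$ and stop.

**Step 2: splitting the columns.** Add to $W$ the top $r_1$ eigenvectors of $\sum_jw_jf_jf_j^\top/\|f_j\|^2$, omitting zero columns. Apply Lemma 1 to an orthonormal basis of $W$. Discard the deleted rows and keep the matrix $X$.

Put $g_j=(I-XX^\top)f_j$. Obtain $h_j$ from $g_j$ by setting its entries in $S_j$ to zero and then clipping all entries at the $q$th largest magnitude. Take $h_j=0$ if there are fewer than $q$ rows. Let $s_j'=s_j+g_j-h_j$, and add the clipped rows to $S_j$. Then
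$$f_j+s_j=XX^\top f_j+h_j+s_j',\qquad h_{j,i}s'_{j,i}\ge0,\qquad q\|h_j\|_\infty^2\le\|h_j\|^2\le\|f_j\|^2.\tag{2}$$
Call $j$ *eligible* if $\|h_j\|>\|f_j\|/L$, and then put $\hat h_j=h_j/\|h_j\|$.

**Step 3: fine centering.** Read a batch $B$ containing each active row independently with probability $\nu$. Add private standard Gaussian noise to $\bar y_B$. Publish a set $\Gamma_0$ containing each $i\in B$ independently with probability $\chi((\bar y-v)_i/G)$.

For $b\in\mathbb R^B$, let $c(b)$ be the unique solution of
$$X_B^\top\psi(b-X_Bc)=c/G,$$
and put $Z(b)=\psi(b-X_Bc(b))$. This is a strongly convex, Huber-type regression. Define
$$\mathcal C=\{\|u\|\le2G\sqrt{\Lambda_1}\}\ \cap\ 2G\Lambda_1K^3\operatorname{conv}\{u1_{\Gamma_0}:u\in\mathcal A\}.$$
Let $n_1=\lceil\sqrt G\rceil$ and $u_0=0$. For $l<n_1$, publish $Z(\bar y-v-u_l)+n_1K\xi_l$, with $\xi_l$ standard Gaussian. Add the published vector to $u_l$ and project onto $\mathcal C$ to obtain $u_{l+1}$. Let $\bar u$ be the average of $u_1,\dots,u_{n_1}$.

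**Step 4: testing.** Put $z=Z(\bar y-v-\bar u)$. With fresh standard Gaussian vectors, publish $\tilde z=z+\xi/(4\theta)$ and $\tilde z'=z+\xi'$. Let
$$\Gamma=\{i\in\Gamma_0:|\tilde z_i|\le3/4\}.$$
*Flag* an eligible column $j$ if
$$|\langle\tilde z,\hat h_j\rangle|>\Theta\qquad\text{or}\qquad\min_c\|(\hat h_j-Xc)_\Gamma\|^2<p/8.\tag{3}$$
Multiply the weight of every flagged column by $K$.

**Step 5: transfer to unread rows.** Apply Lemma 1 to $X_\Gamma$, and call the remaining set $\Gamma'$. Put $H=X_{\Gamma'}^\top X_{\Gamma'}+\lambda^2I$, and solve
$$\max\sum_{i\in U\setminus B}t_i\quad\text{subject to}\quad0\le t_i\le1,\quad\sum_it_iX_i^\top X_i\preceq\frac4pH.\tag{4}$$
Keep $U^+=\{i:t_i\ge1/2\}$ and discard the other rows of $U\setminus B$. Define $Pb=X_{U^+}H^{-1}X_{\Gamma'}^\top b_{\Gamma'}$. On $U^+$, set
$$\bar y^+=L\big(\bar y-P(\bar y-\tilde z')\big),\qquad s_j^+=Ls_j',\qquad f_j^+=L\big(f_j+s_j-s_j'-P(f_j+s_j)\big).$$
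The new set $\mathcal B$ consists of the normalized nonzero columns of $P$.

Since $X_{U^+}^\top X_{U^+}\preceq(8/p)H$, we always have
$$\|P\|\le Q,\qquad\|P_{\bullet i}\|\le Q\delta,\qquad\|X_{U^+}c-PXc\|\le Q\lambda\|c\|.\tag{5}$$
The last bound uses $X_{U^+}c-PXc=\lambda^2X_{U^+}H^{-1}c$. The range of $P$ lies in $W$, so in every round
$$a_j/\tau_t-f_j-s_j\in W.\tag{6}$$

### C. Key lemmas

Write $e=e^\star/\tau_t$, including on $B$ the noise added in Step 3. Define $\omega$ by
$$\bar y=\sum_{j\in T}x_j^\star(f_j+s_j)+\omega+e.$$
Errors on unread rows are independent of $x^\star$, $\omega$ and the transcript. We maintain three invariants at the start of round $t$:

1. $\sum_jw_j\le2^tn$.
2. $\omega=\omega'+\omega''$, where both terms lie in $W$, $\|\omega'\|\le G\sqrt\Lambda$ and $\omega''\in\Lambda\operatorname{conv}\mathcal A$.
3. $\sum_{j\in T}(|x_j^\star|+c_j)\|f_j\|\le\Lambda$.

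The next lemma is the only place where (X) is used. Roughly, the vector $f_j$ of a true column cannot grow without being flagged, and its spike rarely lands near the current fit. Put
$$\Xi_j=\frac1G\Big(\sum_{i\text{ read in Step 1}}|\varphi(\zeta_i)||s_{j,i}|+\sum_{i\in\Gamma_0}|s_{j,i}|\Big).$$

**Lemma 2.** *For every round and every $j\in T$,*
$$\mathbb E\big[1\{\text{invariant 1 holds}\}\,(|x_j^\star|+c_j)(\|f_j\|+\Xi_j)\big]\le\Delta K.$$

By Markov's inequality, invariant 1 implies, with high probability, both invariant 3 and $\sum_{j\in T}|x_j^\star|\Xi_j\le\Lambda$.

Write
$$s=\sum_jx_j^\star s_j,\qquad v^\star=\sum_jx_j^\star f_j+\omega'',\qquad d=\bar y-v-e=v^\star-v+s+\omega'.$$
Under the invariants, $v^\star\in2\Lambda\operatorname{conv}\mathcal A$.

**Lemma 3.** *If the invariants hold, then with high probability, after Step 1,*
$$\sum_{i\in U}\min\{1,d_i^2/G^2\}\le\Lambda_1.\tag{7}$$

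**Lemma 4.** *If the invariants and (7) hold in round $t<N$, then with high probability invariants 1 and 2 hold in round $t+1$, and round $t$ discards at most $Qr/\delta^2$ rows.*

## IV. Proofs of the key lemmas

### A. Auxiliary results

We use Hoeffding's inequality and Gaussian concentration for Lipschitz functions. We also use the matrix Chernoff bound [15]. Suppose independent positive semidefinite $r\times r$ matrices have norm at most $b$ and their expected sum is at least $aI$. Then their sum is at least $aI/2$, except with probability $re^{-a/(8b)}$.

Symmetric unimodal laws are mixtures of uniform laws on intervals $[-\rho,\rho]$, and they are closed under convolution [16].

*Proof of Lemma 1.* Delete violating rows one at a time. Each deletion multiplies $\det(Y_S^\top Y_S+\lambda^2I)$ by at most $1-\delta^2/2$. The determinant stays between $\lambda^{2r}$ and $2^r$, which bounds the number of deletions. The remaining claims follow from the singular value decomposition and the inequality $\sigma^{-2}\le2/(\sigma^2+\lambda^2)$ for $\sigma\ge\lambda$. ∎

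**Lemma 5.** *The map $Z$ is odd and is the 1-Lipschitz gradient of a convex function. At any point, let $\Psi$ be the diagonal matrix of values of $\psi'$ at the fitted residuals. The Jacobian $Z'$ satisfies*
$$\langle Z'b,b\rangle=\min_c\big\{\|\Psi^{1/2}(b-X_Bc)\|^2+\|c\|^2/G\big\},\tag{8}$$
$$|(Z'b)_i-\Psi_ib_i|\le\delta G\,\Psi_i\|\Psi b\|.\tag{9}$$
*For any $b,\bar c$, and $\bar z=\psi(b-X_B\bar c)$,*
$$\|Z(b)-\bar z\|\le\tfrac12\sqrt G\,\|X_B^\top\bar z-\bar c/G\|.\tag{10}$$

*Proof.* The map $Z$ is the gradient of the optimal value of the regression. Implicit differentiation gives
$$Z'=\Psi-\Psi X_B(X_B^\top\Psi X_B+I/G)^{-1}X_B^\top\Psi.$$
This yields (8), (9) and $0\preceq Z'\preceq I$.

Put $c'=c(b)-\bar c$. Since $\psi$ is nondecreasing and 1-Lipschitz,
$$\|Z(b)-\bar z\|^2\le\langle\bar z-Z(b),X_Bc'\rangle=\langle X_B^\top\bar z-\bar c/G,c'\rangle-\|c'\|^2/G.$$
Maximizing over $c'$ gives (10). ∎

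Next we examine the regression on the errors alone. Let $z^0=Z(e)$, $c^0=c(e)$ and $J=\{i\in B:|e_i|\le1/4\}$. Rows belong to $J$ independently, each with probability at least $p$.

**Lemma 6.** *With high probability:*

*(a) $\|X_Bc^0\|_\infty\le1/8$ and $\|c^0\|\le Q\sqrt r$.*

*(b) $|\langle z^0,u\rangle|\le\Theta/2$ for all $u$ in any polynomial-size family of vectors of norm at most one that is fixed before the batch is read.*

*(c) $\min_c\|(\hat h_j-Xc)_J\|^2\ge p/4$ for every eligible $j$.*

*Proof.* Condition on $B$. Because of the added Gaussian noise, each $e_i$ has density at least $c\alpha$ on $[-4,4]$. Let $\bar e_i$ be $e_i$ clipped to this interval. Its quantile function is $(C/\alpha)$-Lipschitz. Hence $\bar e$ is an odd, $(C/\alpha)$-Lipschitz image of a standard Gaussian vector.

The functions $\langle Z(\cdot),u\rangle$ and $X_ic(\cdot)=GX_iX_B^\top Z(\cdot)$ are odd, with Lipschitz constants $1$ and $\delta G$. Gaussian concentration gives (b) and the first bound in (a) for $\bar e$. On that event, $c(\bar e)$ also solves the regression for $e$, because $\psi$ is constant beyond $\pm3$. Both bounds therefore hold for $e$.

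Without conditioning on $B$, the matrix Chernoff bound gives $X_J^\top X_J\succeq(p/2)I$. Since $\langle z^0,X_Bc^0\rangle=\|c^0\|^2/G\ge0$,
$$\tfrac p2\|c^0\|^2\le\langle\psi(e)-z^0,X_Bc^0\rangle\le\|X_B^\top\psi(e)\|\,\|c^0\|.$$
Hoeffding's inequality gives $\|X_B^\top\psi(e)\|\le2\theta\sqrt r$, which completes (a).

For (c), note that $g_j-h_j$ has at most $Nq$ nonzero entries and norm at most $\|f_j\|$. Thus $\|X^\top\hat h_j\|\le\delta L\sqrt{Nq}\le1/2$. The matrix $[X,\hat h_j]$ has Gram matrix at least $I/2$ and squared row norms at most $2/q$. Apply the matrix Chernoff bound again. ∎

### B. Proof of Lemma 2

Put $\varsigma=\sqrt2c_j$. The $\mathcal N(0,c_j^2)$ density, multiplied by $|x|+c_j$, is at most $2\varsigma$ times the $\mathcal N(0,\varsigma^2)$ density. Fix all other coefficients and all errors, including the private batch noise. Run the decoder with $x_j^\star=\varsigma\gamma$, where $\gamma\sim\mathcal N(0,1)$.

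Let $\varpi=L^{-F}$, where $F$ counts the flags on $j$ before the current round. Write $[\![Y]\!]=\mathbb E(\varpi Y)$ and $\beta=\varsigma\|f_j\|$. Invariant 1 implies $F\le\bar N$. By (1), it suffices to prove
$$[\![\beta+\varsigma\Xi_j]\!]\le LQ^N.\tag{11}$$
The argument for (11) assumes none of the invariants.

Let $\mathsf S$ be the derivative in $\gamma$ of the log joint density of $\gamma$ and the current transcript. Let $\partial$ denote differentiation in $\gamma$ with the transcript held fixed. In particular, $\partial\bar y=\varsigma(f_j+s_j)$. For a bounded function $\Phi$ of $\gamma$ and the transcript that is Lipschitz in $\gamma$, integration by parts gives
$$[\![\partial\Phi]\!]\le\|\Phi\|_\infty[\![\,|\mathsf S|\,]\!].\tag{12}$$
This also holds at a stopping time of the transcript, by summing over its values.

At the start of a round, define
$$V=1+[\![\,|\mathsf S|\,]\!]+[\![\beta]\!]/L.$$
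Initially $V\le3$. We show that $[\![\varsigma\Xi_j]\!]\le QV$ and that the next value satisfies $V^+\le QV$. Together these give (11).

**Part 1: the published signs and $\Gamma_0$.** A sign published from row $i$ adds $\varsigma(f_j+s_j)_i\,b_i$ to $\mathsf S$. Here $b_i$ has conditional mean zero and $|b_i|\le2|\varphi'(\zeta_i)|/(GK)$. The contributions of $f_j$ form a martingale with conditional $L^2$ norm at most $2\beta/(GK)$.

When a row of $S_j$ is read, apply (12) to $\Phi=\operatorname{sgn}(s_{j,i})\int_0^{\zeta_i}|\varphi'|$, which is bounded by one. It follows that this row's spike contributes at most $2/K$ times the current value of $[\![\,|\mathsf S|\,]\!]$. There are at most $Nq\le K/4$ such rows. Hence $[\![\,|\mathsf S|\,]\!]\le2V(1+2/K)^{Nq}\le4V$ at each of these times and at the end of Step 1.

By (5), $\varsigma(\|f_j\|+\|s_j\|)\le(QL)^N\le e^{4\ell}$ always. Apply (12) to the primitive of $|\varphi(t)|1\{|t|\le e^{5\ell}\}$, which is bounded by $C\ell$, and use $|\varphi|\le e^{-5\ell}$ elsewhere. This bounds the first sum in $[\![\varsigma\Xi_j]\!]$ by $QV$.

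For $\Gamma_0$ we have $\chi'^2\le4\chi(1-\chi)$. Its contribution to $\mathsf S$ therefore has conditional expected absolute value at most
$$\frac{2\beta}G+\frac{2\varsigma}G\sum_{i\in B}|s_{j,i}|\,|\chi'((\bar y-v)_i/G)|.$$
Apply (12), row by row, to the primitives of $|\chi'|$ and $\chi$. We obtain $[\![\,|\mathsf S|\,]\!]\le QV$ after this publication, and $[\![\varsigma\Xi_j]\!]\le QV$.

**Part 2: evaluations of $Z$.** At any evaluation, put $Y=\varsigma\sum_{i\in B}\Psi_i|s'_{j,i}|$. By (9) and symmetry, the $i$th column of $Z'$ has norm at most $2\Psi_i$. By (8), $\|Z'X_Bc\|\le\|c\|/\sqrt G$. Thus (2) gives
$$\|\partial Z\|\le\varsigma\|h_j\|+\beta/L+2Y.\tag{13}$$
The sign condition in (2), together with (9), gives
$$\partial\sum_{i\in B}\operatorname{sgn}(s'_{j,i})Z_i\ge Y-Nq\big(\delta\beta+\delta G(2\beta+Y)\big)\ge\frac Y2-\frac\beta{2L}.$$
The differentiated sum is bounded by $2Nq$, so (12) yields
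$$[\![Y]\!]\le4Nq[\![\,|\mathsf S|\,]\!]+[\![\beta]\!]/L.\tag{14}$$

Each of the $n_1$ Gaussian publications in Step 3 adds at most $[\![\,\|\partial Z\|\,]\!]/(n_1K)$ to $[\![\,|\mathsf S|\,]\!]$. By (13) and (14), we therefore have $[\![\,|\mathsf S|\,]\!]\le QV$ and $[\![Y]\!]\le QV$ when Step 4 begins.

**Part 3: the test.** Let $\mathcal E$ be the event that $\xi$ and $\xi'$ have components of magnitude at most $\theta$ along every coordinate axis, along $\partial z$, and along $\hat h_j$ if it is defined. By the deterministic bound $e^{4\ell}$, the complement of $\mathcal E$ contributes at most a constant to the expectations below.

On $\mathcal E$, we have $\Psi_i=1$ for $i\in\Gamma$, so $\varsigma\|(s_j')_\Gamma\|\le Y$. By (2), (5) and (13), both $\beta^+/L$ and the magnitude of the change in $\mathsf S$ are at most $Q(\varsigma\|h_j\|+\beta/L+Y)$. Consequently,
$$V^+\le QV+Q\,\mathbb E\big(\varpi^+\varsigma\|h_j\|1_{\mathcal E}\big).$$
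If $j$ is flagged or ineligible, then $\varpi^+\varsigma\|h_j\|\le\varpi\beta/L$. These cases contribute at most $QV$.

For eligible $j$, equations (2), (8) and (9) always give
$$\partial\langle z,\hat h_j\rangle\ge\varsigma\|h_j\|\langle Z'\hat h_j,\hat h_j\rangle-\beta/L-Y.$$
If $j$ is also unflagged and $\mathcal E$ holds, then $|\langle z,\hat h_j\rangle|\le\Theta+1$. In that case (3) and (8) also give $\langle Z'\hat h_j,\hat h_j\rangle\ge p/8$.

Choose a smooth function $\Phi$ with $|\Phi|\le\Theta+2$, $0\le\Phi'\le1$, and $\Phi'=1$ on $[-\Theta-1,\Theta+1]$. For eligible $j$,
$$\tfrac p8\,\varsigma\|h_j\|\,1\{\text{unflagged},\mathcal E\}\le\partial\Phi(\langle z,\hat h_j\rangle)+\beta/L+Y.$$
Eligibility is determined by the earlier transcript. Hence (12) bounds the remaining contribution by $QV$, and $V^+\le QV$. ∎

### C. Proof of Lemma 3

The rows read are distinct and the atoms have norm at most one. Compare the total mass with the mass of each single atom, using $t-t^2\le\log(1+t)\le t$ for $|t|\le1/2$. Since $v^\star\in2\Lambda\operatorname{conv}\mathcal A$, we obtain
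$$\sum_lo_l(v^\star-v_l)_{i_l}\le2\Lambda\big(2\log|\mathcal A|+\tfrac12\big),$$
where $i_l$ is the $l$th row read.

Put $d^l=v^\star-v_l+s+\omega'$. All expectations in this proof include the indicator of the invariants. Taking expectations and using Lemma 2 for the term involving $s$ gives
$$\mathbb E\sum_l\varphi(\zeta_{i_l})\frac{(d^l-\omega')_{i_l}}G\le\frac{C\Lambda\ell K}G+k\Delta K\le2\Lambda.\tag{15}$$

Let $\bar\varphi_i(t)=\mathbb E\varphi(t+e_i/G)$, averaged over $e_i$ only. It is odd, and $|\bar\varphi_i(t)|\le\min\{1,|t|\}$. For $t\ge0$, the average of $\varphi$ over $[t-\rho,t+\rho]$ is
$$\frac1{4\rho}\log\frac{1+(t+\rho)^2}{1+(t-\rho)^2}\ge\frac t{1+(t+\rho)^2}.$$
In the uniform mixture representing $e_i/G$, the components with $\rho\le1$ have weight at least $\alpha/2$, because $G\ge2/\alpha$. Hence $t\bar\varphi_i(t)\ge(\alpha/10)\min\{1,t^2\}$. It follows that, for all $t$ and $w$,
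$$\bar\varphi_i(t)(t-w)\ge\frac\alpha{20}\min\{1,t^2\}-\frac5\alpha w^2.$$

The error $e_{i_l}$ has not been read before step $l$. So (15) and $\|\omega'\|^2\le G^2\Lambda$ give
$$\mathbb E\sum_l\min\{1,(d^l_{i_l})^2/G^2\}\le Q\Lambda.$$
Each $i_l$ is uniform on a set of at most $2n_0/\nu$ rows that contains all rows left after Step 1. Averaging over $l$ bounds the expectation of the left side of (7) by $Q\Lambda$. Markov's inequality completes the proof. ∎

### D. Proof of Lemma 4

Let $D$ contain the rows in the support of $s$ and the rows where $|d_i|>G$ or $|\omega_i'|>G$. This set is determined before $B$ is read. Put $a=v^\star-v$. By (7) and invariant 2,
$$|D|\le3\Lambda_1,\qquad\|d1_{D^c}\|\le G\sqrt{\Lambda_1},\qquad\|a1_{D^c}\|\le2G\sqrt{\Lambda_1}.\tag{16}$$
We work on the events of Lemma 6. All further probabilistic bounds in this proof hold with high probability.

**Part 1: fine centering.** We first prove
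$$\|z-z^0\|^2\le E.\tag{17}$$

*A comparison point.* Unimodality gives $|d_i|\,\mathbb P(|d_i+e_i|\le8G)\le16G$. Combine Markov's inequality with $\|s_{\Gamma_0}\|_1\le G\Lambda$, from Lemma 2, and with $\|\omega'_D\|_1\le2G\Lambda_1$. This gives
$$\sum_{i\in\Gamma_0\cap D}(|a_i|+|d_i|)\le G\Lambda_1K^3.\tag{18}$$
Since $a\in4\Lambda\operatorname{conv}\mathcal A$, the vector $u^\star=a1_{\Gamma_0\setminus D}$ belongs to $\mathcal C$.

Let $z^\star=Z(\bar y-v-u^\star)$. The argument of $Z$ equals $e+\omega'$ on $\Gamma_0\setminus D$, and equals $e+\omega'+a$ on $B\setminus(\Gamma_0\cup D)$. On the latter set, $|e_i|>5G$ and $|a_i|\le2G$. Adding $a_i$ there does not change the saturated value $z_i^0=\psi(e_i)$.

Lemma 1 gives $\|\omega'-XX^\top\omega'\|\le1$. The trial point $\bar c=c^0+X^\top\omega'$ therefore has $\|\bar z-z^0\|\le1+4\sqrt{|D|}$. Using $X_B^\top z^0=c^0/G$ in (10), we get
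$$\|z^\star-z^0\|\le5\sqrt{G\Lambda_1}.\tag{19}$$

*The effect of selecting $\Gamma_0$.* For $i\in B\setminus D$, choose a number $b_i$ so that
$$\pi_i=\psi(e_i)1\{i\notin\Gamma_0\}+b_i1\{i\in\Gamma_0\}$$
has mean zero. By symmetry of $e_i$ and the Lipschitz bound on $\chi$, the first term has mean at most $2|d_i|/G$ in absolute value. Also, $\mathbb P(i\in\Gamma_0)\ge c\alpha$. Thus $|b_i|\le C/\alpha$ and $\|b\|\le(C/\alpha)\sqrt{\Lambda_1}$.

Off $D$ we have $z^01_{\Gamma_0}=z^0-\pi+b1_{\Gamma_0}$. Lemma 6(b) and Hoeffding's inequality give $|\langle z^0-\pi,u1_{D^c}\rangle|\le Q$ for every atom $u$. Hence, for all $u\in\mathcal C$,
$$|\langle z^0,u\rangle|\le QG\Lambda_1K^3+\big(2\sqrt{|D|}+\|b\|\big)\|u\|\le G\Lambda_1K^4.\tag{20}$$

*The iteration.* Let $F$ be a convex function with gradient $-Z(\bar y-v-u)$ at $u$. Smoothness and the optimality condition for projection give
$$F(u_{l+1})-F(u^\star)\le\tfrac12\big(\|u_l-u^\star\|^2-\|u_{l+1}-u^\star\|^2\big)+n_1K\langle\xi_l,u_{l+1}-u^\star\rangle.$$
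The last inner product is at most $4\theta G\Lambda_1K^3$. Averaging gives $F(\bar u)-F(u^\star)\le G^{3/2}\Lambda_1K^5$. Since $F$ is convex with a 1-Lipschitz gradient,
$$\tfrac12\|z-z^\star\|^2\le F(\bar u)-F(u^\star)+\langle z^\star,\bar u-u^\star\rangle.$$
Now (19) and (20) yield $\|z-z^0\|^2\le G^{3/2}\Lambda_1K^6=E$.

We have $J\setminus D\subset\Gamma_0$, and $|z_i^0|\le3/8$ on $J$. So (17) also implies
$$|J\setminus\Gamma|\le|D|+64E\le65E.\tag{21}$$

**Part 2: few columns are flagged.** Normalize the weights to have sum one. After removing the top $r_1$ eigenvectors, the matrix in Step 2 has norm at most $1/r_1$. By Lemma 1,
$$\Big\|\sum_jw_j\frac{g_jg_j^\top}{\|f_j\|^2}\Big\|\le(r_1^{-1/2}+\lambda)^2\le\frac4{r_1}.$$
For every $u$, we have $\langle g_j-h_j,u\rangle^2\le Nq\sum_ig_{j,i}^2u_i^2$. The diagonal entries of the last matrix are at most $4/r_1$. It follows that
$$\sum_{j\text{ eligible}}w_j\hat h_j\hat h_j^\top\preceq\frac{QL^2}{r_1}I.\tag{22}$$

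By Lemma 6(b), the first condition in (3) forces $|\langle z-z^0,\hat h_j\rangle|\ge1$. By (17) and (22), such columns have total weight at most $QL^2E/r_1$.

For the second condition, work in $\mathbb R^J$. Let $\Pi$ project onto the orthogonal complement of $\operatorname{range}X_J$ inside $\operatorname{range}X_J+\mathbb R^{J\setminus\Gamma}$. Its rank is at most $65E$, and
$$\min_c\|(\hat h_j-Xc)_{J\cap\Gamma}\|^2=\min_c\|(\hat h_j-Xc)_J\|^2-\|\Pi\hat h_j\|^2.$$
By Lemma 6(c), the second condition forces $\|\Pi\hat h_j\|^2\ge p/8$. By (22), these columns also have total weight at most $QL^2E/r_1$.

The flagged weight is thus at most $1/K$, so the total weight at most doubles. This proves invariant 1.

**Part 3: few rows are discarded.** Step 2 discards at most $Qr/\delta^2$ rows by Lemma 1. That lemma and (21) also give $|J\setminus\Gamma'|\le Qr/\delta^2$.

The sets $\{i\in U:|X_ic|>t\}$ are determined by the signs of $2m$ linear forms in $r+1$ variables. There are therefore at most $e^{Cr\ell}$ of them. By Chernoff's inequality, every such set $S$ satisfies $|S|\le(2/p)|S\cap J|+Qr$. Replace $J$ by $\Gamma'$ and integrate over $t^2\in(0,1)$. For all $c$,
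$$\sum_{i\in U}\min\{1,(X_ic)^2\}\le\frac2p\|X_{\Gamma'}c\|^2+\frac{Qr}{\delta^2}.$$

Average this over $c\sim\mathcal N(0,\Sigma)$. A centered Gaussian $g$ satisfies $\mathbb E\min\{1,g^2\}\ge\frac12\min\{1,\mathbb Eg^2\}$. Hence, for every $\Sigma\succeq0$,
$$\sum_{i\in U\setminus B}\min\{1,X_i\Sigma X_i^\top\}-\frac4p\operatorname{tr}(\Sigma H)\le\frac{Qr}{\delta^2}.$$
Program (4) is strictly feasible. By semidefinite duality, the supremum of the left side equals $|U\setminus B|$ minus the optimum of (4). So Step 5 discards at most $Qr/\delta^2$ rows.

**Part 4: the transferred noise.** The update gives
$$\omega^+=L\big(\omega-P\omega+P\xi'+P(z-e)\big).$$
Lemma 1 and (5) give $\|\omega-P\omega\|\le1$. The vector $\xi'$ is independent of $P$, so $\|P\xi'\|\le Q\sqrt r$.

On $\Gamma$ we have $|z_i|\le1$. If also $|e_i|\le2$, then $|z_i-e_i|\le2|z_i-\psi(e_i)|$. These rows contribute to $z-e$ a vector of norm at most $2(\sqrt E+\|c^0\|)\le Q\sqrt r$. Put all the terms considered so far into the new $\omega'$. Its squared norm is at most $QL^2r\le G^2\Lambda$.

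On each remaining row of $\Gamma$, we have $|z_i-z_i^0|\ge1/2$. There are therefore at most $4E$ such rows. On them, $z-e=d-\bar u-Xc$, where the fitted coefficient obeys
$$\|c\|\le\|c^0\|+G\|z-z^0\|\le2G\sqrt E.$$
By (16) and (18), this part of $z-e$ has $\ell_1$ norm at most
$$G\Lambda_1K^3+2\sqrt E\,\big(3G\sqrt{\Lambda_1}+2G\sqrt E\big)\le G^3\Lambda.$$
The columns of $LP$ have norm at most $QL\delta\le G^{-3}$. The image of this part therefore lies in $\Lambda\operatorname{conv}\mathcal A$ for the next round. Take it as the new $\omega''$. Both terms lie in $W$, which proves invariant 2. ∎

## V. Proofs of Theorems 1 and 2

### A. Proof of Theorem 1

Invariants 1 and 2 hold initially. By Lemmas 2–4, with probability $1-O(NK^{-2})$ all invariants and (7) hold throughout a run. On this event the run discards at most $QNr/\delta^2\le\Lambda K^{260}$ rows. Its output on the final active set is $Ax^\star-\varepsilon d$. By (7), at most $G^2\Lambda_1$ entries of $d$ exceed one in magnitude.

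A run reads any given row with probability at most $2N\nu=\varrho$. Make $\lceil C\ell\rceil$ runs on the original data, with independent decoder randomness. Except with probability $K^{-2}$, every row is left unread by some run.

For each row, use the first available output, or zero if there is none. A wrong entry was then either discarded or estimated wrongly in some run. There are at most $C\ell\Lambda K^{260}\le R$ such entries. The total failure probability is at most $C\ell NK^{-2}\le1/K$. ∎

### B. Proof of Theorem 2

Take $m$ even for simplicity, and set $M=\kappa^2$ and $\varepsilon=\kappa^{-2}m^{-3}$. Make one run on the first half of the rows. At the start of round $N$, put
$$\widehat T=\{j:\|f_j\|\le\Lambda\kappa\}.$$
Invariant 3 gives $T\subset\widehat T$.

By (6), each $a_j$ with $j\in\widehat T$ is within $\varepsilon\Lambda\kappa$ of $W$ on $U\setminus S_j$. Take any set of at most $8r+9$ such columns. Restrict them to $U$ and delete all their spike rows. The resulting matrix is at Frobenius distance less than $1/\kappa$ from a matrix of rank at most $r$. By Chernoff's inequality, the run reads at most $\varrho m$ rows with probability $1-o(1)$. So the restriction loses at most $\varrho m+2R$ rows of the first half.

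In case (a), at least $m/8$ rows remain. A set of $r+1$ such columns would contradict the singular value assumption. Hence $|\widehat T|\le r$.

In case (b), we use the restricted isometry theorem [17, Theorem 12.31]. If $m\ge C\mu k'\log^4n$, then with probability $1-o(1)$ every $k'$ columns of either half have Gram matrix between $I/4$ and $3I/4$. This applies with $k'=8r+9$.

Squared entries of $A$ are at most $\mu/m$, so each restricted column retains squared norm at least $1/8$. A set of $k'$ candidates would have squared Frobenius norm at least $k'/8>r+1$. But it has spectral norm at most one and lies within distance one of rank $r$, which is impossible. Hence $|\widehat T|\le8r+8$.

We now use the second half, whose errors are independent of $\widehat T$. We need an orthonormal basis $X$ for the span of the columns in $\widehat T$ with row norms at most $\delta_1=c\alpha/\theta$.

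- In case (b), any orthonormal basis works, because its squared row norms are at most $4\mu|\widehat T|/m$.
- In case (a), apply Lemma 1 to an orthonormal basis, with parameters $\delta_1$ and $1/(2\kappa^2\sqrt m)$. It deletes at most $Qr$ rows, and the singular value assumption ensures that no direction is lost.

On the retained rows, minimize $\|y-Xc\|_1$. Let $J$ be the clean rows and $S$ the others. The matrix Chernoff bound gives $X_J^\top X_J\succeq(\alpha/2)I$. As in [1], use a least-squares certificate:
$$w_S=\operatorname{sgn}(e^\star_S),\qquad w_J=-X_J(X_J^\top X_J)^{-1}X_S^\top w_S.$$
Then $X^\top w=0$. Given $J$, each entry of $w_J$ is a sum of independent signs with coefficient norm at most $2\delta_1/\alpha$. Hoeffding's inequality gives $\|w_J\|_\infty\le1/2$ with probability $1-o(1)$. Therefore
$$\|e^\star+Xc\|_1\ge\|e^\star\|_1+\tfrac12\|X_Jc\|_1\qquad\text{for all }c.$$
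The unique fitted vector is $Ax^\star$. The columns in $\widehat T$ are independent on these rows, so it determines $x^\star$. ∎

### C. Perturbed matrices satisfy condition (a)

Add independent $\mathcal N(0,\sigma^2)$ entries to a fixed matrix, and let $m\ge16R$. Consider a submatrix as in (a). The distance from one column to the span of the others is the norm of a shifted Gaussian vector in at least $m/16$ dimensions. For $t<\sigma$, it is below $t$ with probability at most $(t/\sigma)^{m/16}$.

Take $t=2^{-17}\sigma/(n+1)$. A union bound over at most $2^m(n+1)^RR$ choices gives failure probability at most $R2^{-m/16}$. Outside this event, every such submatrix has least singular value at least $t/\sqrt R$.

## VI. Oracle comparison

Let $\alpha\le1/2$. Take the columns in $T$ to be indicators of disjoint blocks of $\lfloor1/(2\alpha)\rfloor$ rows, with standard Gaussian coefficients. Let each error be zero with probability $\alpha$ and $\mathcal N(0,1/\alpha)$ otherwise.

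A block has no clean row with probability at least $1/2$. In that case its coefficient has posterior variance at least $2/3$, even for an oracle that knows $T$ and the error locations. Any estimate is then within $\varepsilon$ with probability at most $\varepsilon$. The oracle therefore misses at least $\frac12(1-\varepsilon)k\lfloor1/(2\alpha)\rfloor$ entries in expectation. The linear dependence on $k$ in Theorem 1 cannot be improved.

## VII. Discussion and conclusion

For smooth coefficients of polynomial size and symmetric unimodal errors with $\alpha\ge n^{-o(1)}$, efficient dense error correction needs no incoherence, conditioning or spreadness of the matrix. Such conditions enter only in passing from the corrected measurements to $x^\star$.

Three questions remain. Can the overhead $n^{o(1)}$, which makes the present decoder impractical, be reduced to a power of $\log n$? Can unimodality, which is used only in Lemma 3 and in (18), be weakened to symmetry? And do random signs alone suffice for an arbitrary matrix?
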